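\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\den}{\mathfrak{p}}
\newcommand{\dst}{\rightsquigarrow}

\begin{document}

\title{Sharp Regularity Thresholds for Limit Theorems in Wasserstein
Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet and Shapiro derived three asymptotic regimes for the optimal solutions
of data driven Wasserstein DRO, using mixed second derivatives of the loss. We
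determine how far this smoothness can be relaxed. The data have compact support,
the loss is Lipschitz in the data and has a Lipschitz gradient in the decision,
and standard stability and nondegeneracy conditions hold. If the data have a
density of bounded variation and the gradient in the data is $\alpha$-H\"older,
the three regimes of the $p$-Wasserstein problem, $1<p<\infty$, persist for
$\alpha>\max\{1/3,(p-1)/(p+1)\}$ and can fail for every smaller $\alpha$. For
$p=2$ and radius $n^{-1/2}$, the exact worst case rate is
$n^{-(1+\alpha)/(4(1-\alpha))}$ for $\alpha<1/3$ and $n^{-1/2}\log n$ for
$\alpha=1/3$. For the class of jointly convex losses, no differentiability in the
data is needed if the data have a square integrable density. For scalar data
this condition is also necessary.
\end{abstract}

\section{Introduction}

The limit theory of Empirical Risk Minimization (ERM) requires regularity of the
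loss in the decision, but almost none in the data (e.g., \cite{Sha93,vdV}).
Wasserstein distributionally robust optimization (DRO) moves the data points, so
regularity in the data must play a role. This paper studies how much of it the
optimal solutions need.

Let $X_1,\dots,X_n$ be i.i.d.\ copies of a random vector $X\in\R^d$ with
distribution $P_*$, and let $P_n$ be their empirical measure. For a loss
$l(x,\theta)$ and a compact set $\Theta\subset\R^m$, put
$f(\theta):=\E_{P_*}[l(X,\theta)]$, $f_n(\theta):=\E_{P_n}[l(X,\theta)]$ and
\begin{equation}
\F_n(\theta):=\sup\{\E_P[l(X,\theta)]:W_p(P,P_n)\le r_n\}.
\end{equation}
Here $W_p$ is the Wasserstein distance of order $p\in(1,\infty)$ on Euclidean
$\R^d$, and $0<r_n\to0$. Let $\theta^*$, $\theta_n$ and $\bar\theta_n$ minimize
$f$, $f_n$ and $\F_n$ over $\Theta$, the last two being chosen measurably.

Blanchet and Shapiro \cite{BS23} identify $r_n\asymp n^{-1/2}$ as the critical
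radius. Below it $\bar\theta_n$ behaves like $\theta_n$, at it $\bar\theta_n$
acquires an asymptotic bias, and above it $\bar\theta_n-\theta^*$ is a
deterministic multiple of $r_n$ to first order. Their corresponding result for
optimal \emph{values} needs one continuous derivative in $x$. Their proof for
optimal \emph{solutions} uses the mixed derivative $\nabla_x\nabla_\theta l$. We
find two thresholds between these requirements. In both, $P_*$ has compact
support, $l$ is Lipschitz in $x$ and has a Lipschitz gradient in $\theta$, and
stability and nondegeneracy conditions as in \cite{BS23} hold.

The first threshold concerns the loss. Suppose that $\nabla_xl$ is
$\alpha$-H\"older in $x$ and that $P_*$ has a density of bounded variation. The
three regimes hold if $\alpha$ exceeds
\begin{equation}\label{alphap}
\alpha_p:=\max\Big\{\frac13,\ \frac{p-1}{p+1}\Big\},
\end{equation}
although the mixed derivative need not exist (Theorem \ref{th-H}). They can fail
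for every $\alpha<\alpha_p$, even for uniformly distributed data and a loss that
is strongly convex in $\theta$ (Theorem \ref{th-Hlow}). For $p=2$ and
$r_n=n^{-1/2}$ the upper and lower bounds match. The worst case order of
$\bar\theta_n-\theta^*$ is
\[
n^{-1/2}\ \ (\alpha>1/3),\qquad n^{-1/2}\log n\ \ (\alpha=1/3),\qquad
n^{-\frac{1+\alpha}{4(1-\alpha)}}\ \ (\alpha<1/3).
\]
In all these cases the ERM solution and the DRO optimal value have errors
$O_p(n^{-1/2})$. Thus a radius that is calibrated for the value can cost a power
of $n$ in the accuracy of the decision.

The second threshold concerns the distribution. For jointly convex losses the
three regimes hold without differentiability in $x$, provided that $P_*$ has a
square integrable density (Theorem \ref{th-C}). The exponent $2$ cannot be
lowered in any dimension. For $d=1$ the condition is necessary: for every other
$P_*$ there is a convex loss with $n^{1/2}|\bar\theta_n-\theta^*|\to\infty$ in
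probability at the critical radius (Theorem \ref{th-Clow}).

Section \ref{sec-rev} recalls the smooth theory. Section \ref{sec-gp} reduces the
statistical problem to a deterministic estimate on the worst case perturbation of
$P_*$. Section \ref{sec-up} proves this estimate for the two classes of losses,
and Section \ref{sec-low} gives the lower bounds.

We write $\E$ and $\E_n$ for expectations under $P_*$ and $P_n$, $\dst$ for weak
convergence, and $q:=p/(p-1)$. The letters $c,C$ denote positive constants that
may change from line to line. They may depend on the problem, but not on $n$, on
the radius, or on variables over which a bound is said to be uniform. Radii are
always taken sufficiently small.

\section{Statistics of Wasserstein DRO Solutions: Review}\label{sec-rev}

\begin{assumption}\label{as-1}
The support of $P_*$ is compact and lies in an open ball $D$. The loss is
continuous on $\R^d\times O$, where $O\supset\Theta$ is an open ball. There is
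$L\ge1$ such that $l(\cdot,\theta)$ is $L$-Lipschitz on $\R^d$ for all
$\theta\in O$, and $l(x,\cdot)$ has an $L$-Lipschitz gradient on $O$ for all
$x\in D$.
\end{assumption}

The next assumption collects the conditions that \cite{BS23}, following
\cite{Sha93}, imposes on the population problem.

\begin{assumption}\label{as-2}
The minimizer $\theta^*$ is unique. There are $\kappa>0$ and a neighborhood
$\mathcal N$ of $\theta^*$ such that, for all $v$ near $0$, the function
$f(\theta)+v^T\theta$ has a minimizer $\theta_*(v)\in\mathcal N$ over $\Theta$
with
\begin{equation}\label{growth}
f(\theta)-f(\theta_*(v))+v^T(\theta-\theta_*(v))\ge\kappa\|\theta-\theta_*(v)\|^2,
\qquad\theta\in\Theta\cap\mathcal N.
\end{equation}
The map $\theta_*(\cdot)$ has a Hadamard directional derivative
$\theta_*'(0,\cdot)$ at $0$.
\end{assumption}

Let $Z_n:=\nabla f_n(\theta^*)-\nabla f(\theta^*)$, so that
$n^{1/2}Z_n\dst Z\sim N(0,{\rm Cov}(\nabla_\theta l(X,\theta^*)))$. Under these
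assumptions $n^{1/2}(\theta_n-\theta^*)\dst\theta_*'(0,Z)$ (cf.,
\cite[Section 2.2]{BS23}). Define
\[
t_n:=n^{-1/2}+r_n,\qquad
\varrho(\theta):=\big(\E\|\nabla_xl(X,\theta)\|^q\big)^{1/q}.
\]
By Rademacher's theorem, $\varrho$ is well defined when $P_*$ has a density. We
say that \emph{the three regimes hold} if $\varrho$ is differentiable at
$\theta^*$ and, for every sequence $r_n\to0$,
\begin{equation}\label{three}
\bar\theta_n=\theta_*\big(Z_n+r_n\nabla\varrho(\theta^*)\big)+o_p(t_n).
\end{equation}
By the Delta Theorem, \eqref{three} gives the limits of
\cite[Theorem 5.2]{BS23}, which in our normalization read as follows.

\smallskip\noindent
(A) If $n^{1/2}r_n\to0$, then
$n^{1/2}(\bar\theta_n-\theta^*)\dst\theta_*'(0,Z)$.\\
(B) If $n^{1/2}r_n\to\beta\in(0,\infty)$, then
$n^{1/2}(\bar\theta_n-\theta^*)\dst\theta_*'(0,Z+\beta\nabla\varrho(\theta^*))$.\\
(C) If $n^{1/2}r_n\to\infty$, then
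$r_n^{-1}(\bar\theta_n-\theta^*)\dst\theta_*'(0,\nabla\varrho(\theta^*))$.
\smallskip

For $p=2$ and twice continuously differentiable losses, these regimes go back to
\cite{BMS22}; see \cite{XH} for a correction of the bias in (B). At a fixed
reference measure, \cite{BDOW21} differentiates the optimizer with respect to the
radius, assuming a continuous mixed derivative. Expansions for nonsmooth losses
are developed in \cite{GCK}, but they concern the worst case value. A remainder
$o(r_n)$ in the objective only locates the minimizer within $o(r_n^{1/2})$, so an
expansion of the value to first order does not give \eqref{three}.

\section{Rough Losses: A General Principle}\label{sec-gp}

From now on $\theta^*=0$. We consider two classes of losses.

\smallskip\noindent
\emph{The H\"older case.} For some $\alpha\in(0,1)$ and all $\theta\in O$, the
gradient $\nabla_xl(\cdot,\theta)$ exists on $D$ and is $\alpha$-H\"older there
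with constant $L$.

\noindent
\emph{The convex case.} The function
$l(x,\theta)+\frac L2(\|x\|^2+\|\theta\|^2)$ is convex on $D\times O$.
\smallskip

The second class contains the jointly convex losses, such as the two-stage costs
$\min_z\{k(x,z)+\frac12\|z-\theta\|^2\}$ with $k$ convex. It also contains the
losses with a jointly Lipschitz gradient. Setting $\alpha=1$ in the convex case,
let $\partial_xl(x,\theta)$, $x\in D$, be the set of $\xi$ such that
\begin{equation}\label{subgr}
l(y,\theta)\ge l(x,\theta)+\xi^T(y-x)-L\|y-x\|^{1+\alpha}\quad\text{for all }y\in D.
\end{equation}
In both cases this set is nonempty and bounded by $L$, has a closed graph in
$(x,\theta)$, and reduces to the gradient wherever the gradient exists.

\begin{assumption}\label{as-3}
The H\"older case or the convex case holds, and
$\E[{\rm dist}(0,\partial_xl(X,0))]>0$.
\end{assumption}

For differentiable losses this is the nondegeneracy condition of \cite{BS23}.
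Assumptions \ref{as-1}, \ref{as-2} and \ref{as-3} are in force throughout
Sections \ref{sec-gp} and \ref{sec-up}. Fix a closed ball $D_0\subset D$ whose
interior contains the support of $P_*$, and a closed ball $V\subset O$ centered
at $0$.

If a function $F$ on $O$ has a $C$-Lipschitz gradient and $|F|\le A\le C$, then
Taylor's formula with a step of length $cA^{1/2}$ along the gradient gives
\begin{equation}\label{landau}
\|\nabla F(\theta)\|\le CA^{1/2},\qquad\theta\in V.
\end{equation}
Taking $F=l(y,\cdot)-l(x,\cdot)$, we get
\begin{equation}\label{half}
\|\nabla_\theta l(y,\theta)-\nabla_\theta l(x,\theta)\|\le C\|y-x\|^{1/2},
\qquad x,y\in D,\ \theta\in V.
\end{equation}
In particular, $\nabla_\theta l$ is bounded on $D\times V$.

Strong duality \cite{BM19,GK} states that
$\F_n(\theta)=\min_{\lambda\ge0}\{\lambda r_n^p+\E_n\sup_y[l(y,\theta)-\lambda\|y-X\|^p]\}$.
Substituting $\lambda=\tau r_n^{1-p}$, we obtain
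\begin{equation}\label{dual}
\F_n(\theta)=f_n(\theta)+r_n\min_{\tau\ge0}\big\{\tau+\E_n[\psi_{r_n,\tau,\theta}(X)]\big\},
\end{equation}
where
\begin{equation}\label{psi}
\psi_{r,\tau,\theta}(x):=\sup_{v\in\R^d}\{d_{r,\theta}(x,v)-\tau\|v\|^p\},\qquad
d_{r,\theta}(x,v):=\frac{l(x+rv,\theta)-l(x,\theta)}r .
\end{equation}
Let $\tau_n(\theta)$ be any minimizer in \eqref{dual}. Since
$0\le\F_n-f_n\le Lr_n$ and $\psi_{r,\tau,\theta}\ge0$, we always have
$\tau_n(\theta)\le L$.

\begin{lemma}\label{lem-mult}
After shrinking $V$, there is $\tau_0>0$ such that the following statements hold
with $\T:=[\tau_0,L]$ and $M:=(L/\tau_0)^{q-1}$.\\
{\rm(a)} With probability tending to one, $\tau_n(\theta)\in\T$ for all
$\theta\in V$. For $\tau\in\T$ the supremum in \eqref{psi} is attained, and every
maximizer has $\|v\|\le M$.\\
{\rm(b)} Suppose that $P_*$ has a density. Then $\tau_*:=\varrho(0)/p\in\T$, and
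$\tau_n(\theta_n')\to\tau_*$ in probability whenever $\theta_n'\to0$ in
probability. For a.e.\ $x\in D$, as $(r,\tau,\theta)\to(0,\tau_*,0)$, the
maximizers in \eqref{psi} converge to the unique maximizer $T(x)$ of
$\nabla_xl(x,0)^Tv-\tau_*\|v\|^p$.
\end{lemma}

\begin{proof}
(a) Let $R:=(L+3)/\E[{\rm dist}(0,\partial_xl(X,0))]$ and $\tau_0:=R^{-p}$. Let
$u_\varepsilon(x)\ge0$ be the infimum of $\max_{\|v\|\le R}d_{r,\theta}(x,v)$
over $r,\|\theta\|\le\varepsilon$. By \eqref{subgr} and the closed graph
property, as $\varepsilon\downarrow0$ this increases to a limit that is at least
$R\,{\rm dist}(0,\partial_xl(x,0))$. Hence, for some $\varepsilon>0$, we have
$\E_n[u_\varepsilon]>L+1$ with probability tending to one. On that event
$\E_n[\psi_{r_n,\tau,\theta}]>L$ for all $\tau\le\tau_0$ and
$\|\theta\|\le\varepsilon$, so such $\tau$ are not optimal. The second claim
holds because the objective in \eqref{psi} vanishes at $v=0$ and is at most
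$L\|v\|-\tau_0\|v\|^p$.

(b) Let $l(\cdot,0)$ be differentiable at $x$. Apply \eqref{subgr} at $x$ and at
$x+rv$, and use the closed graph property. This gives
$d_{r,\theta}(x,v)\to\nabla_xl(x,0)^Tv$ as $(r,\theta)\to0$, uniformly in
$\|v\|\le M$. Therefore
\begin{equation}\label{psilim}
\psi_{r,\tau,\theta}(x)\to q^{-1}(p\tau)^{1-q}\|\nabla_xl(x,0)\|^q
\end{equation}
boundedly and uniformly in $\tau\in\T$. Apply the Law of Large Numbers to the
supremum of the error in \eqref{psilim} over $r,\|\theta\|\le\varepsilon$ and
$\tau\in\T$, and let $\varepsilon\downarrow0$. It follows that the objective in
\eqref{dual} at $\theta_n'$ converges in probability, uniformly on $\T$, to
$\tau+q^{-1}(p\tau)^{1-q}\varrho(0)^q$. On $(0,\infty)$ this function has the
unique minimizer $\tau_*\le L$, with value $\varrho(0)\le L$. For
$\tau\le\tau_0$ it is at least $R\,\E\|\nabla_xl(X,0)\|-1>L$. So $\tau_*\in\T$,
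and both convergence claims follow from uniform convergence.
\end{proof}

The population quantity that governs the optimal solutions is
\[
\Gamma_{r,\tau}(\theta):=\E[\psi_{r,\tau,\theta}(X)].
\]

\begin{lemma}\label{lem-red}
There are numbers $\zeta_n=o(t_n)$ such that, with probability tending to one,
for all $\theta,\theta'\in V$ and $\tau=\tau_n(\theta)$,
\begin{equation}\label{red}
\begin{split}
\F_n(\theta)-\F_n(\theta')\ge{}& f_n(\theta)-f_n(\theta')
+r_n[\Gamma_{r_n,\tau}(\theta)-\Gamma_{r_n,\tau}(\theta')]\\
&-\zeta_n(\|\theta\|+\|\theta'\|+t_n).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The multiplier $\tau$ is optimal at $\theta$ and feasible at $\theta'$. So
\eqref{red} holds without its last term if $\E_n$ replaces $\E$ in $\Gamma$. For
$(\tau,\theta)\in\T\times V$, consider the function
$r_n(\psi_{r_n,\tau,\theta}-\psi_{r_n,\tau,0})$ on the support of $P_*$. By
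\eqref{half} and Lemma \ref{lem-mult}(a), it is bounded by $Cr_n^{1/2}\|\theta\|$
and is $C$-Lipschitz in $(\tau,\theta)$. Use Hoeffding's inequality and a union
bound over an $n^{-2}$-net of $\T\times V$. With probability tending to one, its
means under $P_n$ and $P_*$ differ by at most
\[
C(r_n\log n/n)^{1/2}\|\theta\|+Cn^{-2}
\]
for all $(\tau,\theta)$. Since $(r_n\log n/n)^{1/2}\le t_n(n^{-1/2}\log n)^{1/2}$,
we can take $\zeta_n=C[(r_n\log n/n)^{1/2}+1/n]$.
\end{proof}

The functions $\nabla_\theta l(\cdot,\theta)$, $\theta\in V$, form a Donsker
class \cite[Example 19.7]{vdV}. Thus, for every $\varepsilon_n\to0$,
\begin{equation}\label{donsker}
\sup_{V}\|\nabla f_n-\nabla f\|=O_p(n^{-1/2}),\qquad
\sup_{\|\theta\|\le\varepsilon_n}\|\nabla f_n(\theta)-\nabla f(\theta)-Z_n\|=o_p(n^{-1/2}).
\end{equation}
Also $\F_n\to f$ uniformly on $\Theta$ almost surely, so $\bar\theta_n\to0$.

\begin{theorem}\label{th-gp}
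{\rm(a)} If $r|\Gamma_{r,\tau}(\theta)-\Gamma_{r,\tau}(0)|\le w(r)\|\theta\|$ on
$\T\times V$ for all small $r$, then $\bar\theta_n=O_p(t_n+w(r_n))$.\\
{\rm(b)} Suppose that this bound holds with $w(r)=Cr$, that $P_*$ has a density,
and that for some $b\in\R^m$,
\begin{equation}\label{lin}
\Gamma_{r,\tau}(\theta)-\Gamma_{r,\tau}(0)=b^T\theta+o(\|\theta\|)
\quad\text{as }(r,\tau,\theta)\to(0,\tau_*,0).
\end{equation}
Then the three regimes hold, with $\nabla\varrho(0)=b$.
\end{theorem}

\begin{proof}
(a) Use \eqref{red} with $\theta=\bar\theta_n$ and $\theta'=0$. By \eqref{growth}
and \eqref{donsker}, with probability tending to one,
\[
\kappa\|\bar\theta_n\|^2\le\big(O_p(n^{-1/2})+w(r_n)+\zeta_n\big)\|\bar\theta_n\|+\zeta_nt_n .
\]

(b) For fixed $\theta$, dominated convergence gives
$\Gamma_{r,\tau_*}(\theta)\to q^{-1}\varrho(0)^{1-q}\varrho(\theta)^q$ as
$r\to0$. Letting $r\to0$ in \eqref{lin} shows that $\varrho$ is differentiable at
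$0$ with gradient $b$. Next put $\hat\theta_n:=\theta_*(Z_n+r_nb)$. Both
$\hat\theta_n$ and $\bar\theta_n$ are $O_p(t_n)$, and
$\tau_n(\bar\theta_n)\to\tau_*$ in probability. By \eqref{red}, \eqref{donsker},
\eqref{lin} and then \eqref{growth},
\begin{align*}
0\ge\F_n(\bar\theta_n)-\F_n(\hat\theta_n)
&\ge f(\bar\theta_n)-f(\hat\theta_n)+(Z_n+r_nb)^T(\bar\theta_n-\hat\theta_n)-o_p(t_n^2)\\
&\ge\kappa\|\bar\theta_n-\hat\theta_n\|^2-o_p(t_n^2).
\end{align*}
This is \eqref{three}.
\end{proof}

To apply the theorem, fix $r$, $\tau\in\T$ and $\theta'\in V$. Choose a
measurable maximizer $v(x)$ in the definition of $\psi_{r,\tau,\theta'}(x)$, and
define
\[
Y:=X+rv(X),\qquad\Lambda_{\theta'}(e):=r^{-1}\E[e(Y)-e(X)].
\]
We drop the subscript when the choice of $\theta'$ does not matter. Using $v(x)$
as a feasible point at another value $\theta$ gives
\begin{equation}\label{feas}
\Gamma_{r,\tau}(\theta)-\Gamma_{r,\tau}(\theta')\ge
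\Lambda_{\theta'}\big(l(\cdot,\theta)-l(\cdot,\theta')\big).
\end{equation}
Hence, with $G_\theta(x):=\int_0^1\nabla_\theta l(x,s\theta)\,ds$,
\begin{equation}\label{sand}
\theta^T\Lambda_0(G_\theta)\le\Gamma_{r,\tau}(\theta)-\Gamma_{r,\tau}(0)
\le\theta^T\Lambda_\theta(G_\theta).
\end{equation}
So part (a) applies if $r\|\Lambda(G_\theta)\|\le w(r)$ uniformly, and
\eqref{lin} holds if
\begin{equation}\label{conv}
\Lambda_{\theta'}(G_\theta)\text{ has a limit as }
(r,\tau,\theta,\theta')\to(0,\tau_*,0,0).
\end{equation}
Note that $G_\theta\to G_0$ uniformly on $D$ as $\theta\to0$.

\section{The Principle in Action: Limit Theorems and Upper Bounds}\label{sec-up}

\subsection{The H\"older Case}

Here $P_*$ has a density $\den$ of bounded variation on $\R^d$. For example,
$P_*$ can be uniform on a cube. Put
\[
\gamma:=\frac{1+\alpha}2,\qquad\eta:=\alpha\min\Big\{1,\frac1{p-1}\Big\}.
\]
These will be the H\"older exponents of $\nabla_\theta l(\cdot,\theta)$ and of
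the worst case displacement field. The threshold \eqref{alphap} is the value of
$\alpha$ at which $\gamma+\eta=1$. Define
\begin{equation}\label{omega}
\omega(r):=\begin{cases}r,&\alpha>\alpha_p,\\ r\log(1/r),&\alpha=\alpha_p,\\
r^{\gamma/(1-\eta)},&\alpha<\alpha_p.\end{cases}
\end{equation}

The law of $Y$ need not be close to $P_*$ in total variation. The next proof
shows that $Y$ is pointwise close to a random vector whose law is.

\begin{lemma}\label{lem-key}
For every bounded Lipschitz function $e$ on $\R^d$ and every $s\in(0,1]$,
\[
|\Lambda(e)|\le C\big(s^{\eta-1}\|e\|_\infty+s^\eta\,{\rm Lip}(e)\big),
\]
uniformly in small $r$, $\tau\in\T$ and $\theta'\in V$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(D)$ with $\chi=1$ on $D_0$. For small $r$ we have
$Y\in D_0$, and the first order condition in \eqref{psi} reads
\[
X=Y-rU(Y),\qquad
U:=\chi\,(p\tau)^{1-q}\|\nabla_xl(\cdot,\theta')\|^{q-2}\nabla_xl(\cdot,\theta').
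\]
The map $\xi\mapsto\|\xi\|^{q-2}\xi$ is H\"older of order $\min\{1,q-1\}$ on
bounded sets. So $U$ is uniformly bounded and uniformly $\eta$-H\"older on
$\R^d$. Its mollification $U_s$ at scale $s$ satisfies
$\|U-U_s\|_\infty\le Cs^\eta$ and $\|\nabla U_s\|_\infty\le C_0s^{\eta-1}$. If
$C_0rs^{\eta-1}>1/2$, the lemma follows from the trivial bound
\begin{equation}\label{triv}
|\Lambda(e)|\le2\|e\|_\infty/r .
\end{equation}

Otherwise $\Phi(y):=y-rU_s(y)$ is a diffeomorphism of $\R^d$ with a $2$-Lipschitz
inverse. Put $\tilde Y:=\Phi^{-1}(X)$. Then
\begin{equation}\label{close}
\|Y-\tilde Y\|\le2\|\Phi(Y)-X\|=2r\|U(Y)-U_s(Y)\|\le Crs^\eta .
\end{equation}
The density of $\tilde Y$ is $(\den\circ\Phi)\det\nabla\Phi$, and
$|\det\nabla\Phi-1|\le Crs^{\eta-1}$. If $\den$ is smooth, then
\[
\|\den\circ\Phi-\den\|_{L^1}\le r\|U\|_\infty\int_0^1\!\!\int
\|\nabla\den(y-trU_s(y))\|\,dy\,dt\le2^dr\|U\|_\infty\|\nabla\den\|_{L^1}.
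\]
Mollifying $\den$ extends this to densities of bounded variation, with the
variation in place of $\|\nabla\den\|_{L^1}$. Thus
$|\E[e(\tilde Y)-e(X)]|\le Crs^{\eta-1}\|e\|_\infty$. Together with
\eqref{close}, this proves the lemma.
\end{proof}

\begin{theorem}\label{th-H}
Suppose that Assumptions {\rm\ref{as-1}, \ref{as-2}} and {\rm\ref{as-3}} hold in
the H\"older case, and that $P_*$ has a density of bounded variation. Then
\[
\bar\theta_n-\theta^*=O_p\big(n^{-1/2}+\omega(r_n)\big).
\]
If $\alpha>\alpha_p$, then the three regimes hold.
\end{theorem}

\begin{proof}
Fix $\theta\in V$ and let $g:=\nabla_\theta l(\cdot,\theta)$. The second
difference $l(x+2z,\cdot)-2l(x+z,\cdot)+l(x,\cdot)$ is bounded by
$C\|z\|^{1+\alpha}$ and has a $4L$-Lipschitz gradient. By \eqref{landau},
$\|g(x+2z)-2g(x+z)+g(x)\|\le C\|z\|^\gamma$, and so
\[
\|g(x+z)-g(x)\|\le\tfrac12\|g(x+2z)-g(x)\|+C\|z\|^\gamma .
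\]
Iterate this until the step has a fixed small length. Since $g$ is bounded and
$\gamma<1$, we find that $g$ is $\gamma$-H\"older on compact subsets of $D$,
uniformly in $\theta$. Thus the functions $\chi G_\theta$ are bounded in
$C^\gamma(\R^d)$. Also $\Lambda(G_\theta)=\Lambda(\chi G_\theta)$.

Let $0<\mu<1$ and $\|e\|_{C^\mu}\le1$. Taking differences of the mollifications
of $e$ at scales $2^{-j}$, write $e=\sum_{j\ge0}e_j$ with
$\|e_j\|_\infty\le C2^{-j\mu}$ and ${\rm Lip}(e_j)\le C2^{j(1-\mu)}$. Lemma
\ref{lem-key} with $s=2^{-j}$ and \eqref{triv} give
\begin{equation}\label{sum}
|\Lambda(e)|\le C\sum_{j\ge0}2^{-j\mu}\min\{2^{j(1-\eta)},r^{-1}\}.
\end{equation}
Take $\mu=\gamma$ and split the sum at $2^j=r^{-1/(1-\eta)}$. In each of the
cases in \eqref{omega} the sum is at most $C\omega(r)/r$. Theorem
\ref{th-gp}(a) now gives the rate.

If $\alpha>\alpha_p$, choose $\mu\in(1-\eta,\gamma)$. By \eqref{sum} the
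functionals $\Lambda$ are uniformly bounded on $C^\mu$. For $e\in C_c^\infty$,
Lemma \ref{lem-mult}(b) gives $\Lambda(e)\to\E[\nabla e(X)^TT(X)]$. Hence
$\Lambda(e)$ converges for every $e$ in the $C^\mu$-closure of $C_c^\infty$. This
closure contains the components of $\chi G_0$, because $\mu<\gamma$. Finally,
$\chi G_\theta\to\chi G_0$ uniformly with bounded $C^\gamma$ norms, and therefore
in $C^\mu$. This proves \eqref{conv}, and Theorem \ref{th-gp}(b) applies.
\end{proof}

For a smooth loss the bias is
$\nabla\varrho(0)=\E[\nabla_x\nabla_\theta l(X,0)\,T(X)]$. The proof gives this
expression a meaning when $\gamma+\eta>1$, which is Young's condition for
integrating one H\"older function against another \cite{Young}. The mollification
argument is in the spirit of the proof by Constantin, E and Titi \cite{CET} of
energy conservation above Onsager's exponent $1/3$. The passage from second to
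first differences is Marchaud's classical argument.

\subsection{The Convex Case}

Convexity improves the pointwise bound \eqref{half} in mean square. Let
\[
S_s(x):=\sup_{\|z\|\le s}\|G_\theta(x+z)-G_\theta(x)\|.
\]

\begin{lemma}\label{lem-L2}
For small $s$, uniformly in $\theta\in V$, we have $\sup_{D_0}S_s\le Cs^{1/2}$
and $\|S_s\|_{L^2(D_0)}\le Cs$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{half}. By Minkowski's inequality it suffices
to prove the second with $g:=\nabla_\theta l(\cdot,\theta)$ in place of
$G_\theta$. Let $\tilde l:=l+\frac L2(\|x\|^2+\|\theta\|^2)$ and
$h:=\tilde l(\cdot,\theta)$, and write $\Delta_zh(x):=h(x+z)+h(x-z)-2h(x)$. For
small $z$ and $u$, joint convexity gives
\[
2\tilde l(x,\theta+u)\le\tilde l(x+z,\theta+2u)+\tilde l(x-z,\theta).
\]
Bound the left side from below by its tangent in $u$. Bound the right side from
above using that $\nabla_\theta\tilde l$ is $2L$-Lipschitz in $\theta$. This
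yields $2u^T(g(x)-g(x+z))-4L\|u\|^2\le\Delta_zh(x)$. The choice
$u=(g(x)-g(x+z))/(4L)$ is small by \eqref{half}, and gives
\begin{equation}\label{coco}
\|g(x+z)-g(x)\|^2\le4L\,\Delta_zh(x).
\end{equation}
The function $z\mapsto\Delta_zh(x)$ is convex, even and nonnegative. The ball of
radius $s$ lies in the convex hull of the points $\pm a\mathbf e_i$, where
$a=\sqrt d\,s$ and $\mathbf e_i$ are the coordinate vectors. Hence
$\sup_{\|z\|\le s}\Delta_zh\le\sum_i\Delta_{a\mathbf e_i}h$. On a segment
$[t_1,t_2]$ of a line parallel to $\mathbf e_i$, put $k(t):=h(t+a)-h(t)$. Then
\[
\int_{t_1}^{t_2}\Delta_{a\mathbf e_i}h=\int_{t_2-a}^{t_2}k-\int_{t_1-a}^{t_1}k
\le2\,{\rm Lip}(h)\,a^2 .
\]
Fubini's theorem completes the proof.
\end{proof}

For $d=1$, let $Q(r):=\Pr(|X-X'|\le r)$, where $X'$ is an independent copy of
$X$. With $p_j:=P_*([jr,(j+1)r))$ we have $Q(r)\ge\sum_jp_j^2$ and
$Q(Nr)\le\sum_{|i-j|\le N+1}p_ip_j$. Since the support is compact, it follows
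that
\begin{equation}\label{doub}
Q(Nr)\le(2N+3)Q(r)\quad\text{and}\quad Q(r)\ge cr\ \text{ for small }r.
\end{equation}

\begin{theorem}\label{th-C}
Suppose that Assumptions {\rm\ref{as-1}, \ref{as-2}} and {\rm\ref{as-3}} hold in
the convex case.\\
{\rm(a)} If $P_*$ has a density in $L^2$, then the three regimes hold.\\
{\rm(b)} If $P_*$ has a density in $L^\nu$, $1\le\nu\le2$, then
$\bar\theta_n-\theta^*=O_p(n^{-1/2}+r_n^{3/2-1/\nu})$.\\
{\rm(c)} If $d=1$, then
$\bar\theta_n-\theta^*=O_p\big(n^{-1/2}+\sqrt{r_nQ(r_n)}\big)$, whether or not
$P_*$ has a density.
\end{theorem}

\begin{proof}
We have $r\|\Lambda(G_\theta)\|\le\E[S_{Mr}(X)]$. Let $\nu'\ge2$ be conjugate to
$\nu$. Interpolating the two bounds of Lemma \ref{lem-L2} gives
$\|S_{Mr}\|_{L^{\nu'}(D_0)}\le Cr^{1/2+1/\nu'}$. Part (b) follows from H\"older's
inequality and Theorem \ref{th-gp}(a).

For (c), put $s=Mr$. If $|x-y|\le s$, then $S_s(x)\le2S_{2s}(y)$. Averaging over
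$y$ and using the Cauchy--Schwarz inequality,
\[
\E[S_s(X)]\le\frac1s\int S_{2s}(y)P_*([y-s,y+s])\,dy
\le C\big(\E(2s-|X-X'|)_+\big)^{1/2}.
\]
By \eqref{doub} this is at most $C\sqrt{rQ(r)}$, and also $r\le C\sqrt{rQ(r)}$.
Theorem \ref{th-gp}(a) gives (c).

For (a), it remains to verify \eqref{conv}. Let $\den\in L^2$ be the density and
fix $\varepsilon\in(0,1)$. The constants below do not depend on $\varepsilon$.
Mollifying $T\mathbf 1_{D_0}$, choose a smooth compactly supported vector field
$U$ with $\|U\|_\infty\le M$ and
$\|\den\mathbf 1_{\{\|U-T\|>\varepsilon/2\}}\|_{L^2}\le\varepsilon$. Choose also
$\tilde\den\in C_c^\infty({\rm int}\,D_0)$ with
$\|\den-\tilde\den\|_{L^2}\le\varepsilon$. By Lemma \ref{lem-mult}(b), the set
$B:=\{x:\|v(x)-U(x)\|>\varepsilon\}$ satisfies
$\limsup\|\den\mathbf 1_B\|_{L^2}\le\varepsilon$. Moreover,
\[
\|G_\theta(x+rv(x))-G_\theta(x+rU(x))\|\le
S_{\varepsilon r}(x+rU(x))+2S_{Mr}(x)\mathbf 1_B(x).
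\]
For small $r$ the map $x\mapsto x+rU(x)$ is a diffeomorphism with Jacobian at
least $1/2$. By Lemma \ref{lem-L2} and the Cauchy--Schwarz inequality, replacing
$v$ by $U$ changes $\Lambda(G_\theta)$ by at most $C\varepsilon+o(1)$. Replacing
next $\den$ by $\tilde\den$ changes it by at most $C\varepsilon$. What remains is
\[
\frac1r\int[G_\theta(x+rU(x))-G_\theta(x)]\tilde\den(x)\,dx
=\int G_\theta\,\frac{\tilde\den_r-\tilde\den}r
\longrightarrow-\int G_0\,{\rm div}(U\tilde\den),
\]
where $\tilde\den_r$ is the density of the image of $\tilde\den(x)dx$ under that
diffeomorphism. So all limit points of the bounded family $\Lambda(G_\theta)$ lie
within $C\varepsilon$ of one vector. As $\varepsilon$ is arbitrary, \eqref{conv}
follows.
\end{proof}

Inequality \eqref{coco} is a partial form of the cocoercivity of gradients of
smooth convex functions. The bound on the integrated curvature of a convex
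Lipschitz function is a known tool in stability theory (cf., \cite{CCM}).

\section{The Principle in Action: Lower Bounds}\label{sec-low}

In all the examples $\Theta=[-1,1]$ and, up to an additive constant, $f$ is a
positive multiple of $\theta^2$. So Assumption \ref{as-2} holds with
$\theta^*=0$, and the ERM solution is $O_p(n^{-1/2})$.

\subsection{The H\"older Case}

We add to the loss rapid oscillations in $x$ whose amplitudes increase with
$\theta$. They cancel in $f$. The worst case distribution, however, moves mass
toward their peaks, and the DRO solution responds by decreasing $\theta$.

\begin{theorem}\label{th-Hlow}
In each of the following cases, and for every $d$, there are a uniform
distribution $P_*$ on a cube and a continuously differentiable loss that satisfy
the hypotheses of Theorem {\rm\ref{th-H}} and have the stated property.\\
{\rm(a)} Let $p=2$ and $0<\alpha\le1/3$. Whenever $n^{1/2}\omega(r_n)\to\infty$,
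\[
\Pr\big(|\bar\theta_n-\theta^*|\ge\omega(r_n)\big)\to1 .
\]
{\rm(b)} Let $1<p<\infty$ and $0<\alpha<\alpha_p$. The loss is strongly convex in
$\theta$, and whenever $n^{1/2}\omega(r_n)/\log^2(1/r_n)\to\infty$,
\[
\Pr\big(|\bar\theta_n-\theta^*|\ge c\,\omega(r_n)/\log^2(1/r_n)\big)\to1 .
\]
\end{theorem}

\begin{proof}
The losses will depend only on the first coordinate of $x$, so we take $d=1$.
Write $r=r_n$ and let $a(t):=2+\tanh t$.

(a) Let $P_*$ be uniform on $[0,2\pi]$. For $\varepsilon\in(0,1]$, put
\[
l(x,\theta):=\varepsilon\theta^2+x+u(x,\theta),\qquad
u(x,\theta):=\sum_{j\ge0}2^{-j(1+\alpha)}a(2^{j\gamma}\theta)\cos(2^jx).
\]
The series for the first derivatives converge uniformly. The function
$\partial_xu$ is bounded, and it is $\alpha$-H\"older in $x$ because
$\sum_j2^{-j\alpha}\min\{1,2^j|z|\}\le C|z|^\alpha$. Since
$|a''(t)|\le C\min\{|t|,1/|t|\}$, the sum $\sum_j|a''(2^{j\gamma}\theta)|$ is
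bounded in $\theta$. So $\partial_\theta u$ is Lipschitz in $\theta$. Also
$f(\theta)=\varepsilon\theta^2+\pi$ and $\E[\partial_xl(X,0)]=1$. The hypotheses
therefore hold, and $L$, $\T$ and $\Gamma$ can be taken independent of
$\varepsilon$.

Let $\tau\in\T$ and $t:=r/(2\tau)\asymp r$. Write $\langle\cdot\rangle$ for the
average over a period, and $H_tu(x):=\sup_y\{u(y)-(y-x)^2/(2t)\}$. Completing the
square gives $r\psi_{r,\tau,\theta}(x)=t/2+H_tu(x+t)-u(x)$, where
$u=u(\cdot,\theta)$. Hence $r\Gamma_{r,\tau}(\theta)=t/2+\langle H_tu\rangle$.

Let $u_J$ be the sum of the terms with $j\le J$. Then
$\|u_J''\|_\infty\le C_12^{J(1-\alpha)}$. Take the largest $J$ with
$tC_12^{J(1-\alpha)}\le1/2$. The maximization defining $H_tu_J(x)$ is strictly
concave, with solution given by $x=y-tu_J'(y)$. Changing variables and
integrating by parts,
\[
\langle H_tu_J\rangle=\Big\langle\Big(u_J-\frac t2(u_J')^2\Big)(1-tu_J'')\Big\rangle
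=\frac t2\langle(u_J')^2\rangle .
\]
Next, $|H_tu-H_tu_J|\le\|u-u_J\|_\infty\le C2^{-J(1+\alpha)}$, and by
orthogonality $0\le\langle(u')^2\rangle-\langle(u_J')^2\rangle\le C2^{-2J\alpha}$.
As $2^{-J}\asymp r^{1/(1-\alpha)}$, we obtain, uniformly in $\tau$ and $\theta$,
\begin{equation}\label{energy}
r\Gamma_{r,\tau}(\theta)=\frac t2\big(1+R(\theta)\big)
+O\big(r^{\frac{1+\alpha}{1-\alpha}}\big),\qquad
R(\theta):=\frac12\sum_{j\ge0}2^{-2j\alpha}a(2^{j\gamma}\theta)^2 .
\end{equation}

Every term of $R$ is increasing, and $\gamma-2\alpha=(1-3\alpha)/2$. For small
$\sigma>0$,
\[
R(-\sigma/2)-R(-\sigma)\ge c\,\sigma\sum_{j:\,2^{j\gamma}\sigma\le1}2^{j(\gamma-2\alpha)}
\ge\begin{cases}c\,\sigma^{2\alpha/\gamma},&\alpha<1/3,\\
c\,\sigma\log(1/\sigma),&\alpha=1/3.\end{cases}
\]
Put $s:=\omega(r)$ and $\sigma:=As$, with $A\ge2$. If $\alpha<1/3$, then
$rs^{2\alpha/\gamma}=s^2=r^{(1+\alpha)/(1-\alpha)}$, and we fix $A$ so large that
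the increment of $tR/2$ dominates the error in \eqref{energy}. If $\alpha=1/3$,
that error is $O(r^2)=o(s^2)$, and we take $A=2$. In both cases there is $c_1>0$,
independent of $\varepsilon$, such that for small $r$,
\[
r[\Gamma_{r,\tau}(\theta)-\Gamma_{r,\tau}(-As)]\ge c_1s^2
\qquad\text{for all }\theta\ge-s,\ \tau\in\T.
\]
Choose $\varepsilon\le c_1/(2A^2)$. Since $t_n=o(s)$, \eqref{red} and
\eqref{donsker} give
\[
\F_n(\theta)-\F_n(-As)\ge\varepsilon\theta^2+c_1s^2/2-o_p(s)(|\theta|+s)
\]
uniformly over $\theta\in V$ with $\theta\ge-s$. With probability tending to one
the right side is positive for all such $\theta$, and $\bar\theta_n\in V$. Then
$\bar\theta_n<-s$.

(b) We now give each frequency its own interval. Let $P_*$ be uniform on $[0,3]$.
Put $\sigma:=1$ if $p\le2$ and $\sigma:=0$ if $p>2$. Let $l_0$ be a smooth
function with bounded first and second derivatives, $l_0'=\sigma$ on $[-1,2]$ and
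$l_0'(3)=1$. For $j\ge10$, let $I_j$ be the largest subinterval of
$[1/(j+1),1/j]$ with endpoints in $2^{-j}\mathbb Z$, so that
$|I_j|\asymp j^{-2}$. Define
\[
w_j(x):=\sin^2(2^j\pi x)\mathbf 1_{I_j}(x),\qquad
u(x,\theta):=\sum_{j\ge10}2^{-j(1+\alpha)}a(2^{j\gamma}\theta)w_j(x),
\]
and $l(x,\theta):=l_0(x)+u(x,\theta)-\E[u(X,\theta)]+2\theta^2$. The intervals do
not overlap, and $w_j,w_j'$ vanish at their endpoints. Hence $\partial_xu$ is
bounded and $\alpha$-H\"older in $x$, and $2\le\partial_\theta^2l\le6$. Also
$f(\theta)=2\theta^2+{\rm const}$, and $\partial_xl\ne0$ near $x=3$. So the
hypotheses hold.

Fix $\tau\in\T$ and $\theta'\in V$, and let $y=x+rv(x)$ be the worst case point.
Let $z_0\in[0,Mr]$ maximize $k(z):=\sigma z-\tau r^{1-p}|z|^p$. Suppose that
$x\in I_j$ is at distance at least $(M+1)r$ from the endpoints. Then $y\in I_j$.
Optimality of $y$, together with $k(y-x)\le k(z_0)$ and $a\ge1$, gives
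\begin{equation}\label{peak}
w_j(y)\ge w_j(x+z)-2^{j(1+\alpha)}\big(k(z_0)-k(z)\big),\qquad|z|\le(M+1)r .
\end{equation}
Taking $z=z_0$, and using $w_j(y)\ge0$ for all other $x$, we get
\begin{equation}\label{allj}
\E[w_j(Y)-w_j(X)]\ge-Cr\qquad\text{for all }j.
\end{equation}

Let $J$ be the least index with $2^{-J(1-\eta)}\le c_0r$. Note that
$2^{-J}=o(r)$. For $|z-z_0|\le2^{-J}$, the difference $k(z_0)-k(z)$ is at most
$C2^{-2J}/r$ if $p\le2$, where $z_0\asymp r$. It is at most $C2^{-Jp}r^{1-p}$ if
$p>2$, where $z_0=0$. For a small constant $c_0$, both bounds are at most
$2^{-J(1+\alpha)}/4$. Some such $z$ has $w_J(x+z)=1$, so \eqref{peak} gives
$w_J(y)\ge3/4$. The average of $w_J$ on $I_J$ is $1/2$. Therefore
\begin{equation}\label{oneJ}
\E[w_J(Y)-w_J(X)]\ge|I_J|/12-Cr\ge cJ^{-2}.
\end{equation}

Put $s:=\varepsilon J^{-2}2^{-J\gamma}\asymp\omega(r)/\log^2(1/r)$, with
$\varepsilon\in(0,1]$. Up to a constant in $x$, we have
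$l(\cdot,-s)-l(\cdot,-2s)=\sum_jb_jw_j$, where $0\le b_j\le2^{-j\gamma}s$ and
$b_J\ge c2^{-J\gamma}s$. By \eqref{feas}, \eqref{allj} and \eqref{oneJ},
\[
r[\Gamma_{r,\tau}(-s)-\Gamma_{r,\tau}(-2s)]\ge cs^2/\varepsilon-Crs,
\]
with $c$ independent of $\varepsilon$. Again $t_n=o(s)$, so \eqref{red} and
\eqref{donsker} give $\F_n(-s)-\F_n(-2s)\ge(c/\varepsilon-6-o_p(1))s^2$. For
small $\varepsilon$ this is positive with probability tending to one. Since
$\F_n$ is convex, we then have $\bar\theta_n<-s$.
\end{proof}

Both examples violate (A), for instance with $r_n=(n\log n)^{-1/2}$. Yet they
satisfy the hypotheses listed in the statement of \cite[Theorem 5.2]{BS23}, which
involve only first derivatives in $x$. So the additional smoothness invoked in
the proof of that theorem cannot simply be omitted. For $p\ne2$ we do not know
whether the three regimes can fail at the endpoint $\alpha=\alpha_p$. The
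identity for $\langle H_tu_J\rangle$ is conservation of energy for smooth
solutions of Burgers' equation. Lacunary series play a similar role at the
exponent $1/3$ in Eyink's work on the Euler equations \cite{Eyink}.

\subsection{The Convex Case}

Let $P_*$ have compact support. Let $k:\R^d\to\R$ be convex and $1$-Lipschitz,
and differentiable with $\|\nabla k\|=1$ at every point of the support. Examples
are a coordinate function and the distance to a point outside the support. The
following construction is a converse to Lemma \ref{lem-L2}.

\begin{proposition}\label{pr-ext}
Let $\varphi\ge0$ be a compactly supported function on $\R$ with
$\|\varphi\|_{L^2}\le1$, and put $g(t):=\int_{-\infty}^t\varphi$. There is a
jointly convex loss with $f(\theta)=\theta^2$ that satisfies Assumptions
{\rm\ref{as-1}, \ref{as-2}} and {\rm\ref{as-3}}, and for which
\[
\bar\theta_n\le-\min\{B_n/4,1\}\quad\text{whenever}\quad
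B_n:=\E_n[g(k(X)+c_pr_n)]-\E[g(k(X))]>0 .
\]
Here $c_p>0$ depends only on $p$.
\end{proposition}

\begin{proof}
Let $\varphi^*$ be the uncentered Hardy--Littlewood maximal function of
$\varphi$. By the maximal theorem, $\int(\varphi^*)^2\le K$ for an absolute
constant $K\ge2$. Define a convex function $h$ by $h(0)=0$ and
$h'(t)=1+\int_{-\infty}^t(\varphi^*)^2$. Between $s$ and $t$ we have
$\varphi^*\ge|g(t)-g(s)|/|t-s|$. Therefore
\begin{equation}\label{breg}
h(t)-h(s)-h'(s)(t-s)\ge\tfrac12(g(t)-g(s))^2 .
\end{equation}
Put
\[
\lambda(t,\theta):=\min_{z\in\R}\Big\{\tfrac12(z-\theta)^2+
\sup_{s\in\R}\big[h(s)+h'(s)(t-s)+g(s)z+\tfrac12g(s)^2\big]\Big\}.
\]
This function is finite and jointly convex, and its difference quotients in $t$
lie in $[1,L]$ with $L:=1+K$. As a Moreau envelope in $\theta$, it has a
$1$-Lipschitz derivative in $\theta$. The choice $s=t$ gives
$\lambda(t,\theta)\ge h(t)+g(t)\theta$. The choice $z=-g(t)$ and \eqref{breg}
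give $\lambda(t,0)\le h(t)$. Hence $\partial_\theta\lambda(t,0)=g(t)$. Define
\[
l(x,\theta):=\lambda(k(x),\theta)+\theta^2-\E[\lambda(k(X),\theta)].
\]
This loss is jointly convex and $L$-Lipschitz in $x$. Its derivative
$\partial_\theta l$ is $3$-Lipschitz in $\theta$, and
$\partial_\theta l(x,0)=g(k(x))-\E[g(k(X))]$. For $x$ in the support,
$l(x-t\nabla k(x),0)\le l(x,0)-t+o(t)$ as $t\downarrow0$, so all elements of
$\partial_xl(x,0)$ have norm at least $1$. The three assumptions follow.

Let $\theta<\theta'$ be in $\Theta$ and $\tau=\tau_n(\theta')\le L$. We have
$\tau>0$ because $l(\cdot,\theta')$ is unbounded above. Write $r=r_n$, let $v_i$
attain $\psi_{r,\tau,\theta}(X_i)$, and put $Y_i:=X_i+rv_i$. Comparing $v_i$ with
the multiples of $\nabla k(X_i)$,
\[
L\,(k(Y_i)-k(X_i))_+/r\ge d_{r,\theta}(X_i,v_i)\ge\max_{t\ge0}(t-Lt^p)=:Lc_p>0 .
\]
Thus $k(Y_i)\ge k(X_i)+c_pr$. By \eqref{dual}, convexity in $\theta$ and
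monotonicity of $g$,
\[
\F_n(\theta')-\F_n(\theta)\ge\frac1n\sum_{i=1}^n[l(Y_i,\theta')-l(Y_i,\theta)]
\ge(\theta'-\theta)(B_n-3|\theta|).
\]
For $\theta=-\min\{B_n/4,1\}$ the right side is positive, so no $\theta'>\theta$
is optimal.
\end{proof}

The definition of $\lambda$ adapts, to smoothness in one variable only, the
interpolation of data by smooth convex functions (cf., \cite{AGM,THG}).

\begin{theorem}\label{th-Clow}
Let $r_n\to0$ with $\liminf n^{1/2}r_n>0$. In each case below, $P_*$ has compact
support and there is a jointly convex loss that satisfies Assumptions
{\rm\ref{as-1}, \ref{as-2}} and {\rm\ref{as-3}} and has the stated property.\\
{\rm(a)} If $k(X)$ has no square integrable density for some $k$ as above, then
$|\bar\theta_n-\theta^*|/r_n\to\infty$ in probability.\\
{\rm(b)} For every $d$ and $1\le\nu<2$, and a suitable $P_*$ with a density in
$L^\nu$,
\[
\Pr\big(|\bar\theta_n-\theta^*|\ge c\,r_n^{3/2-1/\nu}/\log^3(1/r_n)\big)\to1 .
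\]
{\rm(c)} If $d=1$, and $a_n$ is any sequence with $n^{1/2}a_n\to\infty$ and
$a_n=o(\sqrt{r_nQ(r_n)})$, then
$\limsup_n\Pr(|\bar\theta_n-\theta^*|\ge a_n)=1$.
\end{theorem}

\begin{proof}
We apply Proposition \ref{pr-ext}. Put $B(s):=\E[g(k(X)+s)-g(k(X))]$. Since $g$
is bounded, $B_n=B(c_pr_n)+O_p(n^{-1/2})$. It remains to choose $\varphi$.

(a) Let $I$ be a bounded open interval containing the support of the law of
$k(X)$. By the Riesz representation theorem, the functional
$\varphi\mapsto\E[\varphi(k(X))]$ on $C_c(I)$ is unbounded in the $L^2$ norm. So
there are nonnegative $\varphi_j\in C_c(I)$ with $\|\varphi_j\|_{L^2}\le1$ and
$\E[\varphi_j(k(X))]\ge2^j$. Take $\varphi=\sum_{j\ge1}2^{-j}\varphi_j$. For
every $N$,
\[
\liminf_{s\downarrow0}B(s)/s\ge\sum_{j\le N}2^{-j}\E[\varphi_j(k(X))]\ge N .
\]
Hence $B_n/r_n\to\infty$ in probability.

(b) Let $k(x)$ be the first coordinate of $x$. Let $P_*$ have density
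proportional to $k(x)^{-1/\nu}\log^{-2}(e/k(x))$ on $(0,1)^d$; this density is in
$L^\nu$. Take $\varphi(t)=t^{-1/2}/\log(e/t)$ on $(0,1)$, which has $L^2$ norm
one. The event $\{s\le k(X)\le2s\}$ contributes at least
$cs^{3/2-1/\nu}/\log^3(1/s)$ to $B(s)$. At $s=c_pr_n$ this dominates $n^{-1/2}$,
because $\nu<2$.

(c) Take $k(x)=x$ and $s_n=c_pr_n$. Let $\varphi_n$ be the function
$t\mapsto P_*([t-s_n,t])$ divided by its $L^2$ norm. By Fubini's theorem and
\eqref{doub},
\[
\E\int_X^{X+s_n}\varphi_n=\big(\E(s_n-|X-X'|)_+\big)^{1/2}\ge c\sqrt{r_nQ(r_n)}.
\]
Choose $n_1<n_2<\cdots$ with $a_{n_j}\le4^{-j}\sqrt{r_{n_j}Q(r_{n_j})}$, and take
$\varphi=\sum_{j\ge1}2^{-j}\varphi_{n_j}$. Then $B_{n_j}/a_{n_j}\to\infty$ in
probability.
\end{proof}

Theorems \ref{th-C} and \ref{th-Clow} settle the scalar case. A compactly
supported distribution on the line yields the three regimes for all convex losses
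satisfying our assumptions if and only if it has a square integrable density. If
$Q(r)\asymp r^\delta$ with $\delta<1$, the best rate that holds for all these
losses at the critical radius is $n^{-(1+\delta)/4}$. In particular, a single
atom lowers it to $n^{-1/4}$. For $d\ge2$ the exponent $2$ is sharp by Theorem
\ref{th-Clow}(b), but we do not have a complete description of the distributions
for which the three regimes hold.

\begin{thebibliography}{99}

\bibitem{AGM} D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for
$C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and
superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.

\bibitem{BDOW21} D. Bartl, S. Drapeau, J. Ob{\l}\'oj and J. Wiesel. Sensitivity
analysis of Wasserstein distributionally robust optimization problems.
\emph{Proc. R. Soc. A}, 477, 2021.

\bibitem{BM19} J. Blanchet and K. Murthy. Quantifying distributional model risk
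via optimal transport. \emph{Math. Oper. Res.}, 44, 2019.

\bibitem{BMS22} J. Blanchet, K. Murthy and N. Si. Confidence regions in
Wasserstein distributionally robust estimation. \emph{Biometrika}, 109, 2022.

\bibitem{BS23} J. Blanchet and A. Shapiro. Statistical limit theorems in
distributionally robust optimization. arXiv:2303.14867, March 2023.

\bibitem{CCM} F. Chazal, D. Cohen-Steiner and Q. M\'erigot. Boundary measures for
geometric inference. \emph{Found. Comput. Math.}, 10, 2010.

\bibitem{CET} P. Constantin, W. E and E. S. Titi. Onsager's conjecture on the
energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.},
165, 1994.

\bibitem{Eyink} G. L. Eyink. Energy dissipation without viscosity in ideal
hydrodynamics I. \emph{Physica D}, 78, 1994.

\bibitem{GCK} R. Gao, X. Chen and A. J. Kleywegt. Wasserstein distributionally
robust optimization and variation regularization. \emph{Oper. Res.}, 72, 2024.

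\bibitem{GK} R. Gao and A. J. Kleywegt. Distributionally robust stochastic
optimization with Wasserstein distance. \emph{Math. Oper. Res.}, 48, 2023.

\bibitem{Sha93} A. Shapiro. Asymptotic behavior of optimal solutions in
stochastic programming. \emph{Math. Oper. Res.}, 18, 1993.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly
convex interpolation and exact worst-case performance of first-order methods.
\emph{Math. Program.}, 161, 2017.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.

\bibitem{XH} Y. Xie and X. Huo. Adjusted Wasserstein distributionally robust
estimator in statistical learning. arXiv:2303.15579, 2023.

\bibitem{Young} L. C. Young. An inequality of the H\"older type, connected with
Stieltjes integration. \emph{Acta Math.}, 67, 1936.

\end{thebibliography}

\end{document}
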